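# Cooling Laws for Zeroth-Order Saddle Point Mirror Descent – An Annealing View Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent–ascent can cycle on convex–concave problems, so its almost sure convergence is usually proved under a strictness assumption. This paper shows that, for the zeroth-order algorithm, the Gaussian smoothing in the gradient estimate can replace that assumption, and it determines how fast the smoothing may be removed. The constraints are compact and convex. The objective is convex–concave on the whole space, has polynomial growth and may be nonsmooth. We call it *curved* if there is no direction of the minimizing variable along which it is affine everywhere. This can always be arranged without changing the objective on the feasible set.

Let $\alpha_n$ be Robbins–Monro step sizes with partial sums $t_n$, and let $\mu_n\downarrow0$ be the smoothing parameters. In the Euclidean geometry, on constraint sets with interior, the iterates converge almost surely to the saddle set of every curved problem if and only if $\sum_n\alpha_ne^{-r^2/2\mu_n^2}=\infty$ for all $r>0$. For every smooth, strongly convex mirror map this condition remains necessary, and $\mu_n^2\log t_n\to\infty$ is sufficient when $\mu_n-\mu_{n+1}=O(\alpha_n/t_n)$. For bilinearly coupled problems with a unique interior saddle point, we identify the critical radius $r$ of each problem in the Euclidean geometry. In that setting, generic basis pursuit is solved if and only if $\sum_n\alpha_n\mu_n=\infty$, although its first-order dynamics has nonconvergent solutions.

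## I. Introduction

Saddle point problems arise in zero-sum games, constrained optimization and adversarial learning. The basic stochastic method is the saddle point mirror descent of Nemirovski et al. [2], whose guarantees concern averaged iterates. Paul, Mahindrakar and Kalaimani [1] study the iterates themselves through a projected dynamical system. They also introduce a zeroth-order version, the SZSPMD algorithm, which estimates gradients by Gaussian smoothing [3] with a parameter $\mu_n$. For smooth objectives satisfying a strictness assumption, they obtain convergence to a neighborhood of the saddle set. Their analysis treats the smoothing as a disturbance, and they leave the choice of $\mu_n$ open.

For the first-order algorithm, strictness cannot simply be dropped. Mirror dynamics cycles in bilinear games [4], and the limiting oscillations of the Euclidean dynamics are described in [5]. Even stochastic extragradient can fail without such an assumption; see [6]. The usual remedies change the algorithm, for instance by adding a vanishing Tikhonov term [7] or auxiliary variables [8]. The payoff-based method of [9] likewise adds an explicit Tikhonov term to Gaussian sampling. Recent last-iterate results for stochastic first-order methods include [10], [11].

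This paper shows that the zeroth-order algorithm contains its own remedy. A Gaussian query reaches distance $r$ with probability roughly $e^{-r^2/2\mu^2}$. Curvature of the objective at that distance therefore damps oscillations at this rate, even when the curvature lies outside the feasible set. Convergence depends on whether the total damping is infinite. The resulting criterion has the form of Hajek's theorem on simulated annealing [12], with $\mu_n^2$ as the temperature. The depth of a local minimum is replaced by half the squared distance to the curvature.

Two earlier observations are close in spirit. Gaussian instance noise makes the Dirac-GAN locally convergent [13]. Wang and Chizat [14] characterize when partial curvature at an equilibrium gives local exponential convergence. Both concern a fixed smooth vector field near an equilibrium. The results here are global, allow nonsmooth objectives, and concern damping that vanishes with time.

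Under Assumptions 1–3 below, the contributions are as follows.

1. For a curved objective, any admissible mirror map and fixed $\mu$, the iterates converge almost surely to a single point with duality gap $O(\mu)$. A finite-time bound is included (Theorem 1).
2. For a curved objective and any admissible mirror map, sufficiently slow and regular cooling gives almost sure convergence to the exact saddle set (Theorem 2). If the constraint sets have interior, fast cooling fails on some curved problem (Theorem 3). In the Euclidean geometry we obtain a necessary and sufficient condition covering all nonincreasing schedules that tend to zero (Theorem 4).
3. In the Euclidean geometry, for a bilinearly coupled problem with a unique interior saddle point, we compute the critical radius. We also identify a regime, containing generic basis pursuit, in which the exact condition is $\sum\alpha_n\mu_n=\infty$ (Theorem 5 and Corollary 2).

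The proofs do not use the convergence theorems of [1].

## II. Notation and Math Preliminary

### A. Notation

We write $z=(x,\gamma)\in\mathbb R^{d_1}\times\mathbb R^{d_2}=\mathbb R^d$. The Euclidean norm is $|\cdot|$, the open ball is $U(z,r)$, and the normal cone of a convex set $\mathcal Z$ is $\mathcal N_{\mathcal Z}$. For a differentiable convex function $\Psi$, let
$$\mathbb D_\Psi(z',z)=\Psi(z')-\Psi(z)-\langle\nabla\Psi(z),z'-z\rangle .$$
A function is *affine along $v$ in* an open convex set if it is affine on every segment of that set parallel to $v$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, the mirror map, the radii under discussion and the stated bounds on the schedule. They do not depend on $n$, $\mu$ or the weight $K$ introduced below.

### B. Math Preliminaries

Let $\mathcal Z$ be compact and convex, and let $R$ be differentiable and $\sigma$-strongly convex on $\mathcal Z$. The mirror step $z^+=\arg\min_{w\in\mathcal Z}\{\alpha\langle G,w\rangle+\mathbb D_R(w,z)\}$ satisfies $|z^+-z|\le\alpha|G|/\sigma$ and [2]
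$$\mathbb D_R(z',z^+)\le \mathbb D_R(z',z)-\alpha\langle G,z-z'\rangle+\frac{\alpha^2}{2\sigma}|G|^2\qquad(z'\in\mathcal Z).\tag{1}$$
If $z^+$ is interior to $\mathcal Z$, then $\nabla R(z^+)=\nabla R(z)-\alpha G$.

We use three standard facts about monotone flows [15], [16].

- If $F$ is Lipschitz and monotone, then $\dot y\in-F(y)-\mathcal N_{\mathcal Z}(y)$ has a unique solution, which depends nonexpansively on its initial point.
- For any bounded, possibly set-valued $F$, solutions satisfy $|\dot y|\le\sup|F|$, because the normal term is orthogonal to $\dot y$ almost everywhere.
- In finite dimension, the subgradient flow of a closed convex function that has a minimizer converges.

**Lemma 1.** *Let $W_n,a_n,\varepsilon_n\ge0$ satisfy*
$$W_{n+1}\le W_n-a_n(W_n^2-\varepsilon_n)+\xi_n .$$
*If $a_n$ is bounded, $\sum a_n=\infty$, $\varepsilon_n\to0$ and $\sum\xi_n$ converges, then $W_n\to0$.*

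*Proof.* Fix $\delta>0$. Beyond some index we have $\varepsilon_n\le\delta^2/2$ and $a_n\varepsilon_n\le\delta$, and every sum of consecutive $\xi_n$ is at most $\delta$. We must have $W_j<\delta$ infinitely often, since otherwise $W_n\to-\infty$. For large $n$, summing from the last such $j<n$ gives $W_n\le3\delta$. ∎

## III. Problem Statement

Consider
$$\min_{x\in\mathcal X}\max_{\gamma\in\mathcal Y}L(x,\gamma),$$
where $\mathcal X,\mathcal Y$ are nonempty, compact and convex, and put $\mathcal Z=\mathcal X\times\mathcal Y$. The set $\mathcal S$ of saddle points is the zero set in $\mathcal Z$ of
$$\operatorname{Gap}(z)=\max_{\mathcal Y}L(x,\cdot)-\min_{\mathcal X}L(\cdot,\gamma).$$

**Assumption 1.** The function $L:\mathbb R^d\to\mathbb R$ is convex in $x$ and concave in $\gamma$. For some $k\ge0$,
$$|L(z)-L(z')|\le C(1+|z|+|z'|)^k|z-z'| .$$

**Assumption 2.** The mirror map $R(z)=R_x(x)+R_\gamma(\gamma)$ is $C^1$ near $\mathcal Z$. On $\mathcal Z$ it is $\sigma$-strongly convex and has a $\rho$-Lipschitz gradient, with $\rho\ge\sigma>0$.

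**Assumption 3.** The sequences $\alpha_n>0$ and $\mu_n\in(0,\bar\mu]$ are deterministic, $\sum\alpha_n=\infty$, $\sum\alpha_n^2<\infty$, and $\mu_n$ is nonincreasing.

These assumptions hold throughout. In particular, $\mathcal S$ is nonempty and $\operatorname{Gap}$ is continuous. The *Euclidean geometry* is the case $R=\frac12|z|^2$.

Let $u_n=(u_n^x,u_n^\gamma)$ be independent $\mathcal N(0,I_d)$ vectors, and let $\mathcal F_n=\sigma(u_0,\dots,u_{n-1})$. The SZSPMD algorithm, with the estimator of [3], is
$$G_n=\frac{L(z_n+\mu_nu_n)-L(z_n)}{\mu_n}\,(u_n^x,-u_n^\gamma),\qquad z_{n+1}=\arg\min_{z\in\mathcal Z}\{\alpha_n\langle G_n,z\rangle+\mathbb D_R(z,z_n)\}.\tag{2}$$
We say that it **solves** the problem if $\operatorname{dist}(z_n,\mathcal S)\to0$ almost surely from every $z_0\in\mathcal Z$.

Call $L$ **curved** if there is no $v\ne0$ such that $L$ is affine along $(v,0)$ in $\mathbb R^d$. Call it **$r$-curved** if the same holds in each ball $U(z,r)$ with $z\in\mathcal Z$. By symmetry, $\gamma$ could be used in place of $x$. Finally, put
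$$t_n=1+\sum_{j<n}\alpha_j,\qquad \Lambda(r)=\sum_n\alpha_n\exp\Big(-\frac{r^2}{2\mu_n^2}\Big).$$

**Remark 1.** Being curved places no restriction on $L|_{\mathcal Z}$, which may be bilinear. It holds whenever $L(\cdot,\gamma)$ is coercive for one $\gamma$. For any $L$, the function $L+\operatorname{dist}(x,\mathcal X)$ is curved and agrees with $L$ on $\mathcal Z$.

## IV. The Smoothed Projected Dynamical System

### A. Curvature Created by Smoothing

Let $L_\mu(z)=\mathbb E\,L(z+\mu u)$ with $u\sim\mathcal N(0,I_d)$, and let $F_\mu=(\nabla_xL_\mu,-\nabla_\gamma L_\mu)$. The function $L_\mu$ is convex–concave. Write $\operatorname{Gap}_\mu$ for its gap on $\mathcal Z$, and let $F=\partial_xL\times\partial_\gamma(-L)$.

**Lemma 2.** *Let $0<\nu\le\mu\le\bar\mu$.*

*(a) Within distance $1$ of $\mathcal Z$, we have $|F_\mu|\le C$, $\|\nabla^2L_\mu\|\le C/\mu$, and*
$$|L_\mu-L|\le C\mu,\qquad |L_\mu-L_\nu|\le C(\mu-\nu),\qquad |F_\mu-F_\nu|\le C\,\frac{\mu-\nu}{\mu}.$$

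*(b) $\mathbb E[G_n\mid\mathcal F_n]=F_{\mu_n}(z_n)$ and $\mathbb E[|G_n|^2\mid\mathcal F_n]\le C$.*

*(c) A curved $L$ is $r$-curved for some $r$. If $L$ is $r$-curved, then $L_\mu(\cdot,\gamma)$ is $m_\mu$-strongly convex on $\mathcal X$ for all $\gamma\in\mathcal Y$, where $m_\mu=c\,e^{-r^2/2\mu^2}$.*

*Proof.* Let $\varphi_\mu$ be the density of $\mu u$. The bounds on $F_\mu$ and on function values follow from Assumption 1. In the identity $\nabla L_\mu=\varphi_\mu*\nabla L$, differentiating the kernel in $z$ or in $\mu$ produces a factor $u/\mu$ or $(|u|^2-d)/\mu$. This gives the Hessian bound, and also
$$|F_\mu-F_\nu|\le C\min\{1,\log(\mu/\nu)\}\le C(\mu-\nu)/\mu .$$
Part (b) follows from Gaussian integration by parts and the bound
$$|G_n|\le C(1+|u_n|)^k|u_n|^2.\tag{3}$$

For (c), the distributional Hessian $H=\nabla^2_{xx}L$ is a tempered measure with positive semidefinite values. The function $L$ is affine along $(v,0)$ in a ball $U$ exactly when $v^\top H(U)v=0$. The kernels of $H(U(0,s))$ decrease with $s$. If $L$ is curved, their intersection is $\{0\}$, so one of them is $\{0\}$. This proves the first claim.

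If $L$ is $r$-curved, then $v^\top H(U(z,r))v$ is positive and lower semicontinuous on the compact set $\mathcal Z\times\{|v|=1\}$. It therefore has a positive minimum. Now use $\nabla^2_{xx}L_\mu=\varphi_\mu*H$ and
$$\varphi_\mu\ge(2\pi\bar\mu^2)^{-d/2}e^{-r^2/2\mu^2}\,\mathbf 1_{U(0,r)}.\tag{4}$$
∎

Put $m_\mu=0$ when no curvature is assumed. Convexity and concavity give, for $z,z'\in\mathcal Z$,
$$\langle F_\mu(z),z-z'\rangle\ge L_\mu(x,\gamma')-L_\mu(x',\gamma)+\frac{m_\mu}2|x-x'|^2.\tag{5}$$
Without its last term, (5) holds for all $z'\in\mathbb R^d$. In that form, with $L$ in place of $L_\mu$, it characterizes the elements of $F(z)$.

### B. A Lyapunov Function in the Non-Euclidean Domain

Let $L$ be $r$-curved. The saddle points of $L_\mu$ need not be unique and may jump as $\mu$ varies, so the divergence to one of them is unsuitable as a Lyapunov function. We use an envelope over the best-response graph instead. Moreau envelopes serve as Lyapunov functions for stochastic minimization in [17].

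Define
$$x_\mu(\gamma)=\arg\min_{\mathcal X}L_\mu(\cdot,\gamma),\qquad\psi_\mu(\gamma)=\min_{\mathcal X}L_\mu(\cdot,\gamma),\qquad\Delta_\mu=\max_{\mathcal Y}\psi_\mu-\psi_\mu .$$
By strong convexity and Lemma 2(a), $x_\mu$ is $\kappa$-Lipschitz on $\mathcal Y$ with $\kappa=C/(\mu m_\mu)\ge1$. For the same reasons, $|x_\nu-x_\mu|\le C\kappa(\mu-\nu)$ when $\nu\le\mu$. The function $\psi_\mu$ is concave, and Danskin's theorem gives $\nabla\psi_\mu(\gamma)=\nabla_\gamma L_\mu(x_\mu(\gamma),\gamma)$ on $\mathcal Y$. Set
$$K_\mu=\frac{\rho^2\kappa^2}{\sigma m_\mu}=C\mu^{-2}e^{3r^2/2\mu^2},\qquad W_{\mu,K}(z)=\min_{\zeta\in\mathcal Y}\big\{\mathbb D_R\big((x_\mu(\zeta),\zeta),z\big)+K\Delta_\mu(\zeta)\big\}.$$

**Lemma 3.** *Let $K\ge K_\mu$ and $z\in\mathcal Z$. Put $W=W_{\mu,K}(z)$, and let $z'=(x',\gamma')=(x_\mu(\gamma'),\gamma')$ attain the minimum. Then:*

*(a) $0\le W\le C$ and $\operatorname{Gap}_\mu(z)\le C\sqrt W$.*

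*(b) $\langle F_\mu(z),z-z'\rangle\ge cW^2/K$.*

*(c) If $0<\nu\le\mu$ and $K'\ge K$, then $W_{\nu,K'}(z)\le W+C(K'/K-1)+CK'(\mu-\nu)$.*

*Proof.* (a) Choosing $\zeta$ to maximize $\psi_\mu$ gives $W\le C$. Let $x^\circ$ be the first component of a saddle point of $L_\mu$. Then
$$\frac{m_\mu}2|x'-x^\circ|^2\le L_\mu(x^\circ,\gamma')-\psi_\mu(\gamma')\le\Delta_\mu(\gamma')\le W/K .$$
Since $Km_\mu\ge\rho^2/\sigma$, we obtain
$$\operatorname{Gap}_\mu(z')\le\Delta_\mu(\gamma')+C|x'-x^\circ|\le C\sqrt W.$$
The claim follows because $\operatorname{Gap}_\mu$ is $C$-Lipschitz and $|z-z'|^2\le2W/\sigma$.

(b) Put $a=|x-x'|$ and $b=|\gamma-\gamma'|$. Move $\gamma'$ toward any $\zeta\in\mathcal Y$. Minimality and the Lipschitz bound on $x_\mu$ give
$$K\langle\nabla\psi_\mu(\gamma'),\zeta-\gamma'\rangle\le\rho\kappa a|\zeta-\gamma'|+\langle\nabla R_\gamma(\gamma')-\nabla R_\gamma(\gamma),\zeta-\gamma'\rangle.\tag{6}$$
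First let $\zeta$ maximize $\psi_\mu$. By concavity, $K\Delta_\mu(\gamma')\le C(\kappa a+b)$. Since $\mathbb D_R(z',z)\le\frac\rho2(a^2+b^2)$ and $\mathcal Z$ is bounded,
$$W\le C(\kappa a+b).\tag{7}$$
Next take $\zeta=\gamma$ in (6). Together with $\langle\nabla_xL_\mu(z'),x-x'\rangle\ge0$, this yields
$$\langle F_\mu(z'),z-z'\rangle\ge(\sigma b^2-\rho\kappa ab)/K .$$
Two applications of (5) give $\langle F_\mu(z)-F_\mu(z'),z-z'\rangle\ge m_\mu a^2$, and $m_\mu\ge\rho^2\kappa^2/(\sigma K)$. Hence
$$\langle F_\mu(z),z-z'\rangle\ge\frac1K\Big(\frac{\rho^2\kappa^2a^2}{\sigma}-\rho\kappa ab+\sigma b^2\Big)\ge\frac{\sigma}{2K}(\kappa^2a^2+b^2).$$
Now apply (7).

(c) Use $\zeta=\gamma'$ in the definition of $W_{\nu,K'}(z)$. The divergence changes by at most $C\kappa(\mu-\nu)\le CK(\mu-\nu)$. Moreover,
$$K'\Delta_\nu(\gamma')\le K\Delta_\mu(\gamma')+(K'/K-1)W+CK'(\mu-\nu).$$
∎

### C. Limiting Solutions in the Euclidean Domain

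Assume $\mu_n\to0$, and set $\mu(t)=\mu_n$ on $[t_n,t_{n+1})$. We compare the smoothed system
$$\dot y\in-F_{\mu(t)}(y)-\mathcal N_{\mathcal Z}(y)\tag{8}$$
with the first-order system
$$\dot y\in-F(y)-\mathcal N_{\mathcal Z}(y).\tag{9}$$
Fix a solution $y=(x,\gamma)$ of (8), started at any time. We compare $y$ with its own time shifts, a classical device for monotone flows [15]; see also [7] for Tikhonov schedules of bounded variation.

For $h\ge0$, monotonicity of the normal cone, (5) and Lemma 2(a) give
$$\frac12\frac{d}{dt}|y(t+h)-y(t)|^2\le-\frac{m_{\mu(t)}}2|x(t+h)-x(t)|^2+C\big(\mu(t)-\mu(t+h)\big).\tag{10}$$
The last term is nonnegative and has integral at most $Ch$. Therefore
$$\lambda(h)=\lim_{t\to\infty}|y(t+h)-y(t)|$$
exists for every $h$.

**Lemma 4.** *(a) Every sequence $s_j\to\infty$ has a subsequence along which $y(s_j+\cdot)$ converges locally uniformly to a solution $\bar y$ of (9). Along it, the shifts of $F_{\mu(t)}(y(t))$ converge weakly in $L^2_{\rm loc}$ to a function $\bar F$ with $\bar F\in F(\bar y)$ and $-\dot{\bar y}-\bar F\in\mathcal N_{\mathcal Z}(\bar y)$ almost everywhere. Moreover, $|\bar y(t+h)-\bar y(t)|=\lambda(h)$ for all $t,h\ge0$.*

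*(b) If $\lambda\equiv0$, then $\operatorname{dist}(y(t),\mathcal S)\to0$. This is the case if one limit $\bar y$ converges as $t\to\infty$.*

*(c) Let $\omega\ge0$ be nonincreasing with $\int^\infty\omega=\infty$. Let $Q_h(t)\ge0$ be jointly measurable, with $\int\omega Q_h\,dt\le C(1+h)$ for all $h$. Then there is a sequence $s_j\to\infty$ such that $\int_0^T\!\int_0^TQ_h(s_j+t)\,dh\,dt\to0$ for every $T$.*

*Proof.* (a) Both $\dot y$ and $F_{\mu(t)}(y)$ are bounded, so the Arzelà–Ascoli theorem and weak compactness give the limits. Inequality (5), without its last term, passes to the limit for a countable dense set of $z'$. So does the inequality defining the normal cone. This gives both inclusions. The last identity follows from the definition of $\lambda$.

(b) If $\lambda\equiv0$, every limit $\bar y$ is a constant solution of (9), hence a saddle point. If one $\bar y$ converges, the last identity in (a) gives $\lambda\equiv0$.

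(c) Fix $T$, and suppose the double integral at $s$ is at least $\varepsilon>0$ for all $s\ge s_0$. Summing over consecutive windows gives
$$\varepsilon\sum_{i\ge1}\omega(s_0+iT)\le CT(1+T),$$
which is impossible. Hence for each $j$ there is $s_j\ge j$ whose double integral with $T=j$ is at most $1/j$. ∎

**Proposition 1.** *If $L$ is $r$-curved and $\Lambda(r)=\infty$, every solution of (8) converges to $\mathcal S$.*

*Proof.* By (10), Lemma 4(c) applies with $\omega=e^{-r^2/2\mu(t)^2}$ and $Q_h=|x(t+h)-x(t)|^2$. Thus some limit $\bar y=(\bar x,\bar\gamma)$ has constant $\bar x$. Then $\bar\gamma$ is a subgradient flow of $-L(\bar x,\cdot)$ restricted to $\mathcal Y$, so it converges. Apply Lemma 4(b). ∎

We obtain finer information for problems of the form
$$L(x,\gamma)=f(x)+\langle\gamma,Ax\rangle-g(\gamma),\qquad\mathcal S=\{z^*\}\subset\operatorname{int}\mathcal Z,\tag{11}$$
where $f$ and $g$ are convex. Put $\Phi(z)=f(x)+g(\gamma)$ and $Jz=(A^\top\gamma,-Ax)$. Then $J$ is skew-symmetric, $F=\partial\Phi+J$ and $F_\mu=\nabla\Phi_\mu+J$. The bounds of Lemma 2(a) also hold for $\Phi_\mu$.

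A **rotation plane** is a two-dimensional $J$-invariant subspace $P$ with $J|_P\neq0$. If the nonzero singular values of $A$ are simple, these are the planes spanned by $(v,0)$ and $(0,w)$ for the corresponding pairs of singular vectors. Call $P$ **flat** if $\Phi$ is affine on a neighborhood of $z^*$ in $z^*+P$. The **critical radius** is
$$r^*=\sup\big\{r>0:\ \text{for some rotation plane }P,\ \Phi\text{ is affine along every }\xi\in P\text{ in }U(z^*,r)\big\},$$
where $\sup\emptyset=0$. This is a nonlocal version of the eigenvector condition in [14, Theorem 2.1].

**Proposition 2.** *For problem (11), every solution of (8) converges to $z^*$ in each of the following cases:*

*(i) no rotation plane is flat and $\sum\alpha_n\mu_n=\infty$;*

*(ii) $\Lambda(r)=\infty$ for some $r>r^*$.*

*Proof.* *Step 1: dissipation.* Write $z=y(t)$, $z'=y(t+h)$, $\mu=\mu(t)$ and $\nu=\mu(t+h)$. We have
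$$\langle\nabla\Phi_\nu(z'),z'-z\rangle\ge\Phi_\nu(z')-\Phi_\nu(z)\ge\Phi_\mu(z')-\Phi_\mu(z)-C(\mu-\nu).$$
Since $J$ is skew, it follows that $\frac12\frac d{dt}|z'-z|^2\le-\mathbb D_{\Phi_\mu}(z',z)+C(\mu-\nu)$. Hence
$$\int\mathbb D_{\Phi_{\mu(t)}}\big(y(t+h),y(t)\big)\,dt\le C(1+h).\tag{12}$$

Let $w=\nabla\Phi_\mu(z')-\nabla\Phi_\mu(z)$. For small $c$, the inequality $\mathbb D_{\Phi_\mu}(z'-c\mu w,z)\ge0$ and the Hessian bound give $\mathbb D_{\Phi_\mu}(z',z)\ge\frac c2\mu|w|^2$. With $p(t)=\nabla\Phi_{\mu(t)}(y(t))$, Lemma 2(a) and (12) therefore give
$$\int\mu(t)\,|p(t+h)-p(t)|^2\,dt\le C(1+h).\tag{13}$$
In case (i), apply Lemma 4(c) with $\omega=\mu(t)$ and $Q_h=|p(t+h)-p(t)|^2$.

In case (ii), let $\omega=e^{-r^2/2\mu(t)^2}$, which is at most $C\mu(t)$. Let $\Psi=\Phi*\mathbf 1_{U(0,r)}$, a convex $C^1$ function. By (4), $\Phi_{\mu(t)}-c\,\omega\Psi$ is convex. By (12) and (13), Lemma 4(c) applies with
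$$Q_h=|p(t+h)-p(t)|^2+\mathbb D_\Psi\big(y(t+h),y(t)\big).$$

*Step 2: a linear limit.* By weak lower semicontinuity, the weak limit of $p(s_j+\cdot)$ is a constant $\bar p$. We obtain a limit $\bar y$ with
$$\dot{\bar y}=-\bar p-J\bar y-\eta,\qquad\eta\in\mathcal N_{\mathcal Z}(\bar y),\qquad\bar p\in\partial\Phi(\bar y(t))\ \text{ for all }t.$$
In case (ii), we also have $\mathbb D_\Psi(\bar y(t+h),\bar y(t))=0$ for all $t,h\ge0$.

Since $z^*$ is interior, $-Jz^*\in\partial\Phi(z^*)$ and $\langle\eta,\bar y-z^*\rangle\ge c|\eta|$. Thus $\frac12\frac d{dt}|\bar y-z^*|^2\le-c|\eta|$, so $\eta$ is integrable. Replace $\bar y$ by a limit of its own shifts to infinity. This preserves the properties above and the identity for $\lambda$, and it makes $\eta=0$.

*Step 3: a rotation plane.* A bounded solution of $\dot{\bar y}=-\bar p-J\bar y$ has the form
$$\bar y(t)=\bar z+e^{-tJ}\xi,\qquad J\bar z=-\bar p,\qquad\xi\in\operatorname{range}J .$$
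Let $\Gamma\subset\mathcal Z$ be the closed convex hull of this orbit. It contains the time average $\bar z$. The set $\{z:\bar p\in\partial\Phi(z)\}$ is closed and convex, so it contains $\Gamma$. Consequently $\Phi$ is affine on $\Gamma$ and $0\in F(\bar z)$, which gives $\bar z=z^*$.

A linear functional that is nonnegative along $e^{-tJ}\xi$ gives a nonnegative trigonometric sum of mean zero, and so vanishes along the orbit. Hence $z^*$ lies in the relative interior of $\Gamma$.

Suppose $\xi\ne0$. The span of $\Gamma-z^*$ is a nonzero $J$-invariant subspace of $\operatorname{range}J$, so it contains a rotation plane $P$. This plane is flat, which contradicts (i).

In case (ii), the nonnegative convex function $\mathbb D_\Psi(\cdot,\bar y(0))$ vanishes on the orbit, hence on $\Gamma$. Thus $\Psi$ is affine on $\Gamma$. Since $\Psi$ is an integral of the convex functions $\Phi(\cdot+w)$ over $|w|<r$, continuity shows that each of them is affine on $\Gamma$. Therefore $\Phi$ is affine along every direction of $P$ in $U(z^*,r)$, which contradicts $r>r^*$.

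So $\xi=0$ and $\lambda\equiv0$. Lemma 4(b) completes the proof. ∎

## V. SZSPMD Algorithm

Put $M_n=G_n-F_{\mu_n}(z_n)$. By Lemma 2(b), this is a martingale difference sequence with bounded conditional variance.

Let $L$ be $r$-curved and $K\ge K_{\mu_n}$. Let $z_n'$ be a measurable choice of the point $z'$ of Lemma 3 at $z=z_n$. Then (1) and Lemma 3(b) give
$$W_{\mu_n,K}(z_{n+1})\le W_{\mu_n,K}(z_n)-\frac{c\alpha_n}{K}W_{\mu_n,K}(z_n)^2+\xi_n,\tag{14}$$
where
$$\xi_n=-\alpha_n\langle M_n,z_n-z_n'\rangle+\frac{\alpha_n^2}{2\sigma}|G_n|^2 .$$
Since $\sum\alpha_n^2<\infty$, the series $\sum\xi_n$ converges almost surely.

### A. Convergence Analysis with Fixed Smoothing

**Theorem 1.** *Let $L$ be curved and $\mu_n\equiv\mu$. Almost surely, $z_n$ converges to a saddle point $z_\infty$ of $L_\mu$ on $\mathcal Z$, and $\operatorname{Gap}(z_\infty)\le C\mu$. If $\alpha_n=(n+1)^{-2/3}$, then for $n\ge1$,*
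$$\mathbb E\operatorname{Gap}(z_n)\le C\mu+C_\mu n^{-1/6},$$
*where $C_\mu$ depends on $\mu$.*

*Proof.* Take $K=K_\mu$. By (14), Lemma 1 and Lemma 3(a), $\operatorname{Gap}_\mu(z_n)\to0$ almost surely.

For a saddle point $z'$ of $L_\mu$, (5) gives $\langle F_\mu(z_n),z_n-z'\rangle\ge0$. By (1) and supermartingale convergence, $\mathbb D_R(z',z_n)$ converges almost surely. These functions of $z'$ are uniformly Lipschitz, so a countable dense set shows that they converge simultaneously for all saddle points. Taking $z'$ to be a cluster point of $(z_n)$ proves convergence. The gap bound follows from $|\operatorname{Gap}-\operatorname{Gap}_\mu|\le C\mu$.

Let $w_n=\mathbb E\,W_{\mu,K}(z_n)$. By (14) and Jensen's inequality,
$$w_{n+1}\le w_n-c\alpha_nw_n^2/K+C\alpha_n^2 .$$
Use $w_n^2\ge2\ell w_n-\ell^2$ with $\ell=\frac K{2c}(n+1)^{-1/3}$. This gives $(n+1)w_{n+1}\le nw_n+C_\mu(n+1)^{-1/3}$, so $w_n\le C_\mu n^{-1/3}$. Apply Lemma 3(a). ∎

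### B. Convergence Analysis with Vanishing Smoothing

From now on, $\mu_n\to0$.

**Theorem 2.** *Let $L$ be $r$-curved. Suppose that*
$$\mu_n-\mu_{n+1}=O(\alpha_n/t_n)\qquad\text{and}\qquad\liminf_{n\to\infty}\mu_n^2\log t_n>3r^2.$$
*Then SZSPMD solves the problem for every mirror map satisfying Assumption 2. In particular, under the first condition, $\mu_n^2\log t_n\to\infty$ suffices for all curved problems.*

*Proof.* The second condition and the formula for $K_\mu$ give $\theta\in(0,\frac12)$ such that $K_n:=t_n^\theta\ge K_{\mu_n}$ for large $n$. Put $W_n=W_{\mu_n,K_n}(z_n)$. We have
$$K_{n+1}/K_n-1\le\alpha_n/t_n,\qquad K_{n+1}(\mu_n-\mu_{n+1})\le C\alpha_nt_n^{\theta-1}.$$
Combining (14) with Lemma 3(c) at $z_{n+1}$ gives
$$W_{n+1}\le W_n-c\,\alpha_nt_n^{-\theta}\big(W_n^2-Ct_n^{2\theta-1}\big)+\xi_n .$$
Here $\sum\alpha_nt_n^{-\theta}\ge\int_1^\infty t^{-\theta}dt=\infty$ and $t_n^{2\theta-1}\to0$. By Lemma 1, $W_n\to0$ almost surely. Therefore $\operatorname{Gap}(z_n)\le C(\sqrt{W_n}+\mu_n)\to0$. ∎

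The negative results use the following consequence of (3). For fixed $N$, if $u_0,\dots,u_{N-1}$ are small, then the first $N$ steps are small. Hence
$$\mathbb P(|z_N-z_0|<\varepsilon)>0\qquad\text{for all }N\text{ and all }\varepsilon>0.\tag{15}$$

**Theorem 3.** *Let $\mathcal Z$ have nonempty interior, and suppose $\Lambda(r)<\infty$ for some $r>0$. There is a curved $L$ that SZSPMD fails to solve with every mirror map satisfying Assumption 2.*

*Proof.* Translate so that $U(0,2\delta)\subset\mathcal Z$. Let $x[1]$ and $\gamma[1]$ denote first coordinates, and set
$$L(x,\gamma)=x[1]\gamma[1]+\max\{|x|-s,0\},\qquad s=2r+\max_{\mathcal Z}|z| .$$
This function is curved, and $\mathcal S=\mathcal Z\cap\{x[1]=\gamma[1]=0\}$. On $\mathcal Z$ we have $F_\mu(z)=Jz+b_\mu(z)$, where $J$ comes from the bilinear term and
$$|b_\mu|\le\mathbb P(\mu|u|\ge2r)\le Ce^{-r^2/2\mu^2}.$$
Also, $\langle Jz,z-z'\rangle=0$ for all $z'\in\mathcal S$.

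If $z_{n+1}$ is interior, the three-point identity gives, for all $z'\in\mathcal S$,
$$\mathbb D_R(z',z_{n+1})-\mathbb D_R(z',z_n)=\mathbb D_R(z_n,z_{n+1})-\alpha_n\langle M_n+b_{\mu_n}(z_n),z_n-z'\rangle .$$
Define
$$\Theta_N=\sup_{n\ge N}\Big|\sum_{j=N}^{n}\alpha_j\langle M_j,z_j\rangle\Big|+C\sup_{n\ge N}\Big|\sum_{j=N}^{n}\alpha_jM_j\Big|+C\sum_{j\ge N}\Big(\alpha_j^2|G_j|^2+\alpha_je^{-r^2/2\mu_j^2}\Big).$$
For $C$ large enough, $|z_{n+1}-z_n|^2\le\Theta_N$ for all $n\ge N$. Moreover, as long as $z_{N+1},\dots,z_n$ are interior,
$$\sup_{z'\in\mathcal S}|\mathbb D_R(z',z_n)-\mathbb D_R(z',z_N)|\le\Theta_N.\tag{16}$$
By Doob's inequality, $\mathbb E[\Theta_N\mid\mathcal F_N]$ is bounded by a deterministic sequence tending to $0$.

Choose $z_0\notin\mathcal S$ near $0$, and then $0<\varepsilon<\min\{\sigma\delta^2/4,\delta^2\}$, so that
$$\mathbb D_R(0,z_0)<\sigma\delta^2/4,\qquad\min_{z'\in\mathcal S}\mathbb D_R(z',z_0)>2\varepsilon .$$
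Choose $N$ with $\mathbb P(\Theta_N\le\varepsilon\mid\mathcal F_N)\ge\frac12$. By (15), there is an event of positive probability on which $z_N$ satisfies the same two inequalities and $\Theta_N\le\varepsilon$.

On this event $|z_N|<\delta$. If $|z_j|<\delta$ for $N\le j\le n$, then $z_{n+1}$ is interior. Then (16) with $z'=0$ gives $|z_{n+1}|<\delta$. By induction, (16) holds for all $n\ge N$. Consequently $\operatorname{dist}(z_n,\mathcal S)^2\ge2\varepsilon/\rho$ for all $n\ge N$. ∎

**Corollary 1.** *Let $\mathcal Z$ have nonempty interior, fix any mirror map satisfying Assumption 2, and let $\mu_n=\tau(\log(1+t_n))^{-\beta}$ with $\tau,\beta>0$. SZSPMD solves all curved problems if and only if $\beta<\frac12$.*

*Proof.* For $\beta<\frac12$, apply Theorem 2. For $\beta\ge\frac12$ and large $r$, we have $\Lambda(r)\le C\sum\alpha_nt_n^{-2}<\infty$, so Theorem 3 applies. ∎

By Remark 1 and Theorem 2, a schedule with $\beta<\frac12$ solves every problem satisfying Assumption 1 once infeasible queries are penalized by $\operatorname{dist}(x,\mathcal X)$. This includes matrix games.

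In the Euclidean geometry, the iterates follow the continuous dynamics over an infinite horizon. This lets us remove the regularity condition on the schedule.

**Lemma 5.** *Let $R=\frac12|z|^2$.*

*(a) If every solution of (8), from every initial time, converges to $\mathcal S$, then SZSPMD solves the problem.*

*(b) Let $y:[T,\infty)\to\mathcal Z$ be a deterministic Lipschitz curve that does not converge to $\mathcal S$. Suppose that, for some integrable $e\ge0$ and almost every $t$,*
$$\langle\dot y(t)+F_{\mu(t)}(z),z-y(t)\rangle\ge-e(t)\qquad\text{for all }z\in\mathcal Z.\tag{17}$$
*Then SZSPMD does not solve the problem.*

*Proof.* Let $y$ be an $\mathcal F_N$-measurable, $C$-Lipschitz curve in $\mathcal Z$ satisfying (17) on $[t_N,\infty)$, and put $y_n=y(t_n)$. Projection is nonexpansive, so
$$|z_{n+1}-y_{n+1}|^2\le\big|z_n-y_n-(\alpha_nG_n+y_{n+1}-y_n)\big|^2 .$$
The conditional mean of the cross term on the right is
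$$-2\int_{t_n}^{t_{n+1}}\langle F_{\mu_n}(z_n)+\dot y(t),z_n-y_n\rangle\,dt\le2\int_{t_n}^{t_{n+1}}e+C\alpha_n^2 .$$
Thus $|z_n-y_n|^2+C\sum_{j\ge n}\alpha_j^2+2\int_{t_n}^\infty e$ is a nonnegative supermartingale. The maximal inequality gives
$$\mathbb P\Big(\sup_{n\ge N}|z_n-y_n|>\varepsilon\,\Big|\,\mathcal F_N\Big)\le\varepsilon^{-2}\Big(|z_N-y_N|^2+C\sum_{j\ge N}\alpha_j^2+2\int_{t_N}^\infty e\Big).\tag{18}$$

For (a), solutions of (8) satisfy (17) with $e=0$. Take the solution with $y(t_N)=z_N$, and let $N\to\infty$ in (18). This gives $\mathbb P(\limsup\operatorname{dist}(z_n,\mathcal S)>\varepsilon)=0$ for every $\varepsilon>0$.

For (b), note that $\limsup_n\operatorname{dist}(y_n,\mathcal S)>0$, because $\alpha_n\to0$. Choose $\varepsilon$ below this value, take $N$ large, and start the algorithm at $z_0=y(t_N)$. By (15), the right side of (18) is less than $\frac12$ with positive probability. ∎

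**Theorem 4.** *Let $R=\frac12|z|^2$, and let $\mu_n$ be any nonincreasing schedule tending to $0$. If $L$ is $r$-curved and $\Lambda(r)=\infty$, then SZSPMD solves the problem. If $\mathcal Z$ has nonempty interior, SZSPMD solves all curved problems if and only if*
$$\sum_n\alpha_n\exp\Big(-\frac{r^2}{2\mu_n^2}\Big)=\infty\qquad\text{for every }r>0 .$$

*Proof.* The first claim follows from Proposition 1 and Lemma 5(a). The equivalence then follows from Lemma 2(c) and Theorem 3. ∎

### C. Thresholds for a Given Problem

**Theorem 5.** *Let $R=\frac12|z|^2$, let the problem have the form (11), and let $\mu_n$ be any nonincreasing schedule tending to $0$.*

*(a) If every solution of (9) converges to $z^*$, then SZSPMD solves the problem.*

*(b) If some solution of (9) does not converge to $z^*$ and no rotation plane is flat, then SZSPMD solves the problem if and only if $\sum\alpha_n\mu_n=\infty$.*

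*(c) SZSPMD solves the problem if $\Lambda(r)=\infty$ for some $r>r^*$. It does not solve it if $\Lambda(r)<\infty$ for some $0<r<r^*$. In particular, the schedule*
$$\mu_n=\frac{\tau}{\sqrt{2\log(1+t_n)}}$$
*succeeds for $\tau>r^*$ and fails for $0<\tau<r^*$.*

*Proof.* All positive statements follow from Lemma 5(a), combined with Lemma 4(b) for (a) and with Proposition 2 for (b) and (c).

For necessity in (b), take a solution of (9) that does not converge to $z^*$. By (5) and $|L_\mu-L|\le C\mu$, it satisfies (17) with $e=C\mu(t)$. If $\sum\alpha_n\mu_n<\infty$, then Lemma 5(b) applies.

For the negative statement in (c), take any solution $y^0$ of (8). If it does not converge to $z^*$, apply Lemma 5(b) with $e=0$. So assume $y^0(t)\to z^*$.

Choose $r'>r$ and a rotation plane $P$ such that $\Phi$ is affine along every direction of $P$ in $U(z^*,r')$. Choose $\varepsilon>0$ with $r<r'-2\varepsilon$ and $U(z^*,2\varepsilon)\subset\mathcal Z$.

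On $U(z^*,r')$, the positive semidefinite measure $\nabla^2\Phi$ satisfies $\xi^\top\nabla^2\Phi\,\xi=0$ for $\xi\in P$, and therefore $\nabla^2\Phi\,\xi=0$. Let $|z-z^*|<\varepsilon$, and let $\xi\in P$ with $|\xi|=\varepsilon$. Then $\nabla\Phi(z+\xi+w)=\nabla\Phi(z+w)$ for almost every $|w|<r'-2\varepsilon$. Hence
$$|\nabla\Phi_\mu(z+\xi)-\nabla\Phi_\mu(z)|\le C\,\mathbb E\big[(1+|u|)^k\mathbf 1\{\mu|u|\ge r'-2\varepsilon\}\big]\le Ce^{-r^2/2\mu^2}.$$

Set $y(t)=y^0(t)+e^{-tJ}\xi$. For large $t$, both curves are interior to $\mathcal Z$, so
$$|\dot y+F_{\mu(t)}(y)|\le Ce^{-r^2/2\mu(t)^2}.$$
By monotonicity of $F_\mu$, the curve $y$ satisfies (17) with an integrable $e$. Since $|y(t)-z^*|\to\varepsilon$, Lemma 5(b) applies.

For the displayed schedule, $\Lambda(r)=\sum\alpha_n(1+t_n)^{-r^2/\tau^2}$, which diverges exactly when $r\le\tau$. ∎

**Remark 2.** Let $L=x\gamma+\max\{|x|-s,0\}$ on $[-1,1]^2$, with $s>1$. Then $r^*=s$, and $L$ is $r$-curved for every $r>s$. Thus the exponent in the first claim of Theorem 4 cannot be improved. On the feasible set, this problem is the standard cycling example for every $s$. The threshold is determined entirely by values of $L$ that the first-order method never sees.

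**Corollary 2 (basis pursuit).** *Let $d_2<d_1$ and $L=\|x\|_1+\langle\gamma,Ax-b\rangle$. For Lebesgue almost every $(A,b)$, the function $L$ has a unique saddle point $z^*$ in $\mathbb R^d$, and the following holds whenever $z^*\in\operatorname{int}\mathcal Z$. The first-order system (9) has nonconvergent solutions. Euclidean SZSPMD with $\mu_n\downarrow0$ solves the problem if and only if $\sum\alpha_n\mu_n=\infty$.*

*Proof.* For almost every $(A,b)$, the dual linear program over $\{\|A^\top\gamma\|_\infty\le1\}$ is nondegenerate. Thus $z^*$ is unique, the support $I$ of $x^*$ has $d_2$ elements, $A_I$ is invertible, and $|(A^\top\gamma^*)[j]|<1$ for $j\notin I$. The set $\mathcal S$ is convex, and its points interior to $\mathcal Z$ are unconstrained saddle points. Hence $\mathcal S=\{z^*\}$.

Every solution near $z^*$ of
$$x_{I^c}=0,\qquad\dot x_I=-A_I^\top(\gamma-\gamma^*),\qquad\dot\gamma=A_I(x_I-x_I^*)$$
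solves (9). These solutions are rotations, and only the constant one converges.

Every rotation plane contains a vector $(v,w)$ such that $v\ne0$ is an eigenvector of $A^\top A$ with positive eigenvalue. For almost every $A$, such eigenvectors have no zero entry, by rotational invariance of the Gaussian ensemble. Since $I^c\ne\emptyset$, the function $s\mapsto\|x^*+sv\|_1$ has a kink at $0$. So no rotation plane is flat, and Theorem 5(b) applies. ∎

## VI. Conclusion and Future Direction

The Gaussian smoothing in zeroth-order saddle point mirror descent provides damping that the first-order method lacks. For curved objectives and slow, regular cooling, it gives almost sure convergence to the saddle set with every smooth, strongly convex mirror map, without strictness or differentiability. The boundary between success and failure lies at $\mu_n^2\asymp1/\log t_n$. In the Euclidean geometry it is given by an exact series test.

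These results describe the unmodified algorithm, and they make no claim of competitive complexity: the constant $C_\mu$ in Theorem 1 is exponential in $\mu^{-2}$. Three questions remain open. The first is whether the series test of Theorem 4 is sufficient for non-Euclidean mirror maps under irregular schedules. The second is the value of the critical radius for saddle points on the boundary. The third is which saddle point, if any, is selected when $\mathcal S$ is not a singleton and $\mu_n\to0$.
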